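# On Computational Complexity of Selecting ECOC Columns from the Exhaustive Code

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The construction of an optimal ECOC (error correcting output codes) matrix is studied when no list of candidate columns is given. Any set of distinct dichotomies of the classes may be used, and each dichotomy is learned by one fixed algorithm. Minimizing the training error is shown to be $\mathrm{NP}^{\mathrm{PP}}$-complete for the linear support vector machine and for regularized least squares. It is equally hard to distinguish error $0$ from error at least $1/6$. An optimal matrix may need exponentially many columns. Nevertheless, for every polynomial-time learner, some optimal matrix is described by a circuit of polynomial size.

**Keywords**

Column Selection, Counting Complexity, ECOC, Exhaustive Code, Multiclass Classification

## 1. INTRODUCTION

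In multiclass classification one is given $m$ training objects, each represented by a rational feature vector and labelled by one of the classes $1,\ldots,l$. The task is to find a rule that predicts the class from the features. Many learning algorithms handle only two classes, so the task is often split into binary ones.

In the ECOC approach [2, 3] the splitting is described by a binary matrix with $l$ rows. Let $E=\{0,1\}$. A column $\xi\in E^l$ gives the label $\xi_i$ to all objects of class $i$, and a binary learner trained on these labels returns a hypothesis $h_\xi$ with values in $E$. If $Z$ is the set of columns, an object $x$ is assigned to the class $i$ minimizing

$$d_Z(x,i)=\sum_{\xi\in Z}|h_\xi(x)-\xi_i|. \tag{1}$$

The difficulty of choosing the matrix has been studied with the hypotheses listed in advance. Crammer and Singer [4] proved NP-completeness of choosing the entries for given hypotheses. Danoyan [1] proved NP-completeness of the column selection (CS) problem, in which the columns are taken from a given list.

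The list, however, is not part of the learning task. The training set and the learner already determine a hypothesis for each of the $2^{l-1}-1$ dichotomies of the classes. These dichotomies form the *exhaustive code*. Selecting columns from it was proposed in [2] and is treated by integer programming in [5], in both cases with Hamming distances as the criterion. We ask how hard this selection is when the criterion is the training error, as in [1].

Membership in NP is no longer evident, because the matrix may be exponentially long. The closest phenomenon known to us is due to Calders [6]. The existence of a database with prescribed frequencies is NP-complete, but with a bound on repeated records it is PP-hard and lies in PSPACE. Our problem can also be viewed as an exponentially large instance of unary subset sum. The latter lies in uniform $\mathrm{TC}^0$ [7], which yields an upper bound only at some level of the counting hierarchy.

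The aim of this paper is to determine the complexity exactly. Section 2 states the problem. Section 3 shows that every matrix can be replaced by one with a short description and exactly the same distances (1). For approximate preservation of such sums, this is the regularity theorem of Trevisan, Tulsiani and Vadhan [8]. Approximation is not enough here, since one vote among exponentially many can decide the class. Section 4 proves the matching lower bound.

## 2. EXHAUSTIVE COLUMN SELECTION

We make the following assumptions.

**I.** The columns form an arbitrary subset $Z$ of the exhaustive code
$$\Xi=\{\xi\in E^l:\ \xi_l=0,\ \xi\ne 0\}.$$
As in [2], constant, repeated and complementary columns are thus excluded.

**II.** The learner is fixed and deterministic. From the training set and $\xi$, it computes the values of $h_\xi$ on the training objects in polynomial time.

For an object $x$ of class $i$, put $\sigma(x,\xi)=1$ if $h_\xi(x)=\xi_i$, and $\sigma(x,\xi)=-1$ otherwise. Following [1], we count a tie as an error. Hence $x$ is classified correctly if and only if

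$$\sum_{\xi\in Z:\ \xi_k\ne\xi_i}\sigma(x,\xi)\ \ge\ 1\qquad\text{for all }k\ne i. \tag{2}$$

Let $R(Z)$ be the number of correctly classified training objects. Call $Z$ *admissible* if the rows of its matrix are pairwise different.

The ECS (Exhaustive Column Selection) problem is the following: given a training set and a number $T$, is there an admissible $Z\subseteq\Xi$ with $R(Z)\ge T$? All our proofs remain valid if admissibility is not required.

The lower bound concerns two standard learners. Give each object of class $i$ the sign $\beta_i=1-2\xi_i$, and let $\omega$ minimize

$$\|\omega\|^2+\sum_x\lambda\big(\beta_{\mathrm{class}(x)}\langle\omega,x\rangle\big), \tag{3}$$

where the norm is Euclidean and the sum runs over the training objects. Put $h_\xi(x)=0$ if $\langle\omega,x\rangle>0$, and $h_\xi(x)=1$ otherwise. The loss $\lambda(t)=\max(0,1-t)$ gives the linear support vector machine (SVM), and $\lambda(t)=(1-t)^2$ gives regularized least squares, both without intercept. They satisfy II, since convex quadratic programs can be solved exactly in polynomial time [11].

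It matters that a column is either selected or not, as in [1]. Suppose that arbitrary multiplicities were allowed. Admissibility and the correctness of a given set of objects would then be at most $ml+l^2$ linear inequalities in the multiplicities, with coefficients $0,\pm1$ and right-hand side $1$. A basic feasible solution, multiplied by its common denominator, would be a short certificate. So that variant belongs to NP.

For complexity classes we refer to [9]. Recall that $\mathrm{NP}^{\mathrm{PP}}=\mathrm{NP}^{\#\mathrm P}$, and that this class contains the polynomial hierarchy [10]. All reductions are polynomial-time many-one reductions.

## 3. SHORT DESCRIPTIONS OF MATRICES

We use the minimax theorem and Hoeffding's inequality [12]. The latter says that a sum of independent variables, with ranges of lengths $c_i$, is at least $s$ below its mean with probability at most $\exp(-2s^2/\sum c_i^2)$.

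The argument combines three known ideas: exponential sums for finding zero sums [13], minimax followed by sampling as in the hard-core lemma [14], and the choice of a nearest solution as in proximity theorems for integer programs [15].

Fix positive integers $n,q$ and put $t=8q^2n$. All residues are taken modulo $2^q$, and $\operatorname{sn}(a)$ denotes $\sin(2\pi a/2^q)$.

**Lemma 1.** *Let $u_j$, $j\in W$, be residues, where $|W|\le2^n$. Suppose that no nonempty subfamily has sum zero. Then there are residues $\theta_1,\ldots,\theta_t$ such that*

$$\frac1t\sum_{i=1}^t\operatorname{sn}(\theta_iu_j)>\frac1{2q} \tag{4}$$

*for all but fewer than $8q^2$ indices $j\in W$.*

**Proof.** We may assume $|W|\ge8q^2$. Call a probability distribution $\mu$ on $W$ *flat* if $\mu_j\le1/(8q^2)$ for all $j$.

Fix a flat $\mu$, and choose each index $j$ independently with probability $p_j=q\mu_j\le1/(8q)$. The chosen residues have sum zero only if nothing is chosen. This has probability at most $e^{-q}<2^{-q}$. By Fourier inversion the same probability equals $2^{-q}\sum_\theta F(\theta)$, where

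$$F(\theta)=\prod_{j\in W}(1+\zeta_j),\qquad \zeta_j=p_j\big(e^{2\pi\mathrm i\theta u_j/2^q}-1\big).$$

Since $F(0)=1$, some $\theta$ has $\operatorname{Re}F(\theta)<0$.

We have $|\zeta_j|\le2p_j\le1/4$, so $|\log(1+\zeta_j)-\zeta_j|\le|\zeta_j|^2$. Also $\sum|\zeta_j|^2\le4\max_jp_j\sum_jp_j\le1/2$. Thus $F(\theta)=\exp(\sum\zeta_j+\eta)$ with $|\eta|\le1/2$. A negative real part therefore requires

$$q\Big|\sum_j\mu_j\operatorname{sn}(\theta u_j)\Big|=\Big|\operatorname{Im}\sum_j\zeta_j\Big|>\frac\pi2-\frac12>1.$$

Replacing $\theta$ by $-\theta$ if necessary, we obtain $\sum_j\mu_j\operatorname{sn}(\theta u_j)>1/q$.

The flat distributions form a polytope. By the minimax theorem there is a distribution of $\theta$ such that the numbers $G_j=\mathbb E_\theta\operatorname{sn}(\theta u_j)$ satisfy $\sum\mu_jG_j\ge1/q$ for every flat $\mu$. Fewer than $8q^2$ indices have $G_j<1/q$, since otherwise the uniform distribution on them would be flat.

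Draw $\theta_1,\ldots,\theta_t$ independently from this distribution. For an index with $G_j\ge1/q$, inequality (4) fails with probability at most $\exp(-t/(8q^2))=e^{-n}$. As $2^ne^{-n}<1$, some choice works for all such indices. ∎

**Lemma 2.** *Let $J\subseteq\{0,\ldots,2^n-1\}$, and let $v_j$, $j\in J$, be residues. Suppose that*

$$\sum_{j\in J}y_jv_j=\tau \tag{5}$$

*has a solution $y\in E^J$. Then it has a solution with a description of $O(n^3q^3)$ bits, in the following sense: a fixed algorithm computes $y_j$ from $j$, $v_j$ and the description, in time polynomial in $n$ and $q$.*

**Proof.** Fix a rational approximation $\operatorname{sn}^*$ of $\operatorname{sn}$, computable in polynomial time, with error at most $1/(4q)$. Every tuple $(\theta_1,\ldots,\theta_t)$ defines a *rule* $g:J\to E$, where

$$g(j)=1\iff\sum_{i=1}^t\operatorname{sn}^*(\theta_iv_j)>0.$$

There are at most $2^{qt}$ rules. Put $K=16qt$. If $|J|<K$, we store a solution as a table. Otherwise we describe at least a quarter of the coordinates of some solution, as follows.

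First we find a step function $f:J\to E$ that agrees with *every* rule on at least $|J|/4$ indices. Split $J$ into $K$ consecutive blocks of size at most $2|J|/K$. On each block let $f$ be an independent uniform bit. For a fixed rule the number of agreements has mean $|J|/2$, and the squares of the block sizes sum to at most $2|J|^2/K$. So there are fewer than $|J|/4$ agreements with probability at most $e^{-K/16}=e^{-qt}$. A union bound over the rules gives the required $f$. It is specified by the endpoints of the blocks and $K$ bits.

Now let $y$ be a solution of (5) nearest to $f$ in Hamming distance. Put

$$W=\{j\in J:\ y_j\ne f(j)\},\qquad u_j=(2y_j-1)v_j\quad(j\in W).$$

No nonempty subfamily of the $u_j$ has sum zero. Otherwise, flipping the corresponding bits of $y$ would give a solution nearer to $f$.

Apply Lemma 1. Let $g$ be the rule defined by the resulting tuple, and let $X$ be the set of exceptional indices. Since the sine is odd, (4) gives $g(j)=y_j\ne f(j)$ for all $j\in W\setminus X$. Consequently,

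$$j\in J\setminus X\ \text{ and }\ g(j)=f(j)\quad\Longrightarrow\quad y_j=f(j).$$

Store $f$, the tuple defining $g$, the set $X$ and the bits of $y$ on $X$. This takes $O(n^2q^3)$ bits and determines $y$ outside

$$J'=\{j\in J\setminus X:\ g(j)\ne f(j)\}.$$

By the choice of $f$ we have $|J'|\le\frac34|J|$.

Repeat the construction on $J'$ with the target $\sum_{j\in J'}y_jv_j$. Any solution of this smaller equation extends, by the bits already fixed, to a solution of (5). Since $(3/4)^{3n}2^n<1$, we reach a table after at most $3n$ rounds.

To compute the bit with index $j$, go through the rounds in order. If $j\in X$, output the stored bit. Otherwise, if $g(j)=f(j)$, output this value. Otherwise pass to the next round, and after the last round use the table. ∎

**Theorem 1.** *Fix a learner satisfying II. For every training set and every $Z\subseteq\Xi$ there is $Z'\subseteq\Xi$ such that:*

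*a. $|Z'|=|Z|$, and the two matrices have the same Hamming distances between rows;*

*b. $d_{Z'}(x,i)=d_Z(x,i)$ for every training object $x$ and every class $i$;*

*c. membership in $Z'$ is decided by a Boolean circuit of size polynomial in the size of the training set.*

**Proof.** To a column $\xi$ attach the following bits: $|h_\xi(x)-\xi_i|$ for all $x$ and $i$, then $|\xi_i-\xi_k|$ for all $i<k$, and finally the constant $1$. Their number is $N\le ml+l^2$. Let $v_\xi$ be the integer having these bits as digits in base $2^l$. By II it is computable in polynomial time.

Since $|\Xi|<2^l$, no carries occur when the numbers $v_\xi$ are added over a subset of $\Xi$. So the residue of $\sum_{\xi\in Z}v_\xi$ modulo $2^{lN}$ determines all quantities in (a) and (b). Apply Lemma 2 with $J=\Xi$, $n=l$ and $q=lN$. The circuit tests whether $\xi\in\Xi$, computes $v_\xi$, and runs the algorithm of the lemma with the description built in. ∎

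## 4. HARDNESS OF ECS PROBLEM

The reduction passes through two problems.

**E-MAJSAT Problem** [16]: A Boolean formula $\varphi(a,c)$ is given, where $a\in E^{n'}$, $c\in E^n$ and $n\ge1$. Is there an $a$ such that $\varphi(a,c)$ is true for more than half of the vectors $c$? This problem is $\mathrm{NP}^{\mathrm{PP}}$-complete [16].

**Equal Sums Problem**: Two equations $\langle w^1,y\rangle=b_1$ and $\langle w^2,y\rangle=b_2$ are given, with integer coefficients written in binary. Let $V_1,V_2\subseteq E^r$ be their sets of solutions. Are there nonempty sets $A\subseteq V_1$ and $B\subseteq V_2$ with $\sum_{y\in A}y=\sum_{y\in B}y$?

We merge several equations into one in the usual way (compare the knapsack reduction in [17]). Let $f_1,\ldots,f_s$ be integer affine forms, and let the integer $H$ exceed all their absolute values on the cube. Their *merger* is $\sum_iH^if_i$. At a point of the cube it vanishes if all the $f_i$ vanish, and otherwise it has the sign of the last nonzero $f_i$.

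**Theorem 2.** *The Equal Sums Problem is $\mathrm{NP}^{\mathrm{PP}}$-hard, even when $y_1=1$ for all $y\in V_1\cup V_2$.*

**Proof.** Let $\varphi$ be given. An *item* is either a special symbol, called the root, or a triple $(j,a,c)$ with $0\le j\le n+1$. For $j=n+1$ we require in addition that $\varphi(a,c)$ is true. For a set $S$ of items put

$$U_j=\sum_{(j,a,c)\in S}(1,a),$$

so that the first coordinate of $U_j$ counts the items of level $j$ in $S$. Consider the system

$$\begin{cases}(U_0)_1=\text{the number of roots in }S,\\ U_j=U_0+\dots+U_{j-1},\quad 1\le j\le n,\\ U_{n+1}=U_0+U_n.\end{cases} \tag{6}$$

We claim that (6) has a nonempty solution $S$ if and only if $\varphi$ is a positive instance.

If a solution $S$ does not contain the root, all first coordinates vanish and $S$ is empty. If it contains the root, then $U_0=(1,a^*)$ for some $a^*\in E^{n'}$. It follows that $U_j=2^{j-1}U_0$ for $1\le j\le n$, and $U_{n+1}=(2^{n-1}+1)U_0$. An average of binary vectors equals the binary vector $a^*$ only if all of them equal $a^*$. So $S$ contains $2^{n-1}+1$ different items $(n+1,a^*,c)$, and $\varphi$ is positive. Conversely, given a suitable $a^*$, take the root and the required number of items $(j,a^*,c)$ at each level. This proves the claim.

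Number the scalar equations of (6) by $e=1,\ldots,s$. Equation $e$ says that two predicates $P_e$ and $P'_e$ hold for equally many items of $S$.

Give each item a unique binary code of a common length. Build a circuit of polynomial size, with AND and NOT gates, that recognizes the codes of items and computes all these predicates. Introduce a binary variable for every input and every gate. A NOT gate with input $g_1$ and output $g$ gives the equation $g=1-g_1$. An AND gate with inputs $g_1,g_2$ and output $g$ gives $g_1+g_2=2g+g'$, with a new binary variable $g'$. Require the recognizing output to be $1$, and list it as the first variable. The binary solutions of these equations correspond bijectively to the items.

Add variables $o_e,o'_e$ for every $e$, and form two systems.

- The first has the additional equations $o_e=P_e$ and $o'_e=P'_e$.
- The second has the additional equations $o_e=P'_e$ and $o'_e=P'_e$.

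Merge each system into one equation. Both solution sets $V_1,V_2$ are in bijection with the items, and $y_1=1$ on both.

If a nonempty $S$ satisfies (6), its images in $V_1$ and $V_2$ have equal sums. Conversely, let nonempty $A$ and $B$ have equal sums. The coordinates $o_e$ and $o'_e$ coincide on $B$, so they have equal sums over $A$. Hence the items corresponding to $A$ form a nonempty solution of (6). ∎

We come to the main result.

**Theorem 3.** *For every learner satisfying II, the ECS problem belongs to $\mathrm{NP}^{\mathrm{PP}}$. For the SVM and for regularized least squares it is $\mathrm{NP}^{\mathrm{PP}}$-complete. Moreover, for each of these two learners it is $\mathrm{NP}^{\mathrm{PP}}$-hard to distinguish the following cases:*

*a. some admissible $Z\subseteq\Xi$ has $R(Z)=m$;*

*b. every $Z\subseteq\Xi$ has $R(Z)\le5m/6$.*

**Proof.** For membership, guess a circuit of the size given by Theorem 1, and let $Z$ be the set of columns it accepts. Every distance (1), and every distance between two rows, is the number of columns having a property decidable in polynomial time. A $\#\mathrm P$ oracle supplies these numbers. From them we check admissibility and compute $R(Z)$. By Theorem 1, some guess succeeds whenever the instance is positive.

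For hardness, take an instance of Equal Sums as in Theorem 2. We construct five linear conditions on a column, and then realize them by training objects.

*The classes.* Put $d=r+4$. Besides the last class $l$, there are

- the *tight* classes $y_i,y'_i$ for $1\le i\le r$;
- the *loose* classes $u_1,u_2,u_3$ and $z_i,z'_i$ for $1\le i\le d$.

The entry of a column in the row of a class is denoted by the name of that class. We also identify a column with the set of classes where it equals $1$. Thus $\Xi$ consists of all nonempty sets of tight and loose classes.

*Five conditions.* For $s=1,2$ let $L_s$ be the merger of the following forms, in this order:

$$\begin{aligned}&y_i+y'_i-1-u_{3-s}+2u_3&&(1\le i\le r),\\ &\langle w^s,y\rangle-b_s(1-u_{3-s})-\langle w^s,\mathbf 1\rangle(u_{3-s}-u_3),\\ &z_i+z'_i-u_3&&(1\le i\le d).\end{aligned} \tag{7}$$

Here $\mathbf 1$ is the all-one vector. Consider these conditions on a column:

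1. $u_1=1$ and $L_1\ge0$;
2. $u_1=1$ and $L_1\le0$;
3. $u_2=1$ and $L_2\ge0$;
4. $u_2=1$ and $L_2\le0$;
5. $u_1+u_2+y_1\le2$.

Condition $p$ is equivalent to a single inequality $G_p(\xi)\ge0$, where $G_p$ is an integer affine form. For the first four conditions take $\pm L_s+H'(u_s-1)$, with $H'$ larger than $|L_s|$ on the cube.

Put $\sigma_p(\xi)=1$ if condition $p$ holds, and $\sigma_p(\xi)=-1$ otherwise. We study the system

$$\sum_{\xi\in Z:\ k\in\xi}\sigma_p(\xi)\ge1,\qquad p=1,\ldots,5,\quad k\ne l. \tag{8}$$

Four kinds of columns will be used.

- For $y\in V_1$, the column $A(y)$ has these entries $y$, together with $y'=\mathbf 1-y$, $(u_1,u_2,u_3)=(1,0,0)$ and $z=z'=0$.
- For $y\in V_2$, the column $B(y)$ is defined in the same way, with $(u_1,u_2,u_3)=(0,1,0)$.
- The *special* column consists of $u_1$, $u_2$ and all tight classes.
- A *padding* column consists of $u_1,u_2,u_3$ and exactly one of $z_i,z'_i$ for each $i$.

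Substitute the four possible values of $(u_{3-s},u_3)$ into (7). The value $(0,1)$ admits no solution. The other three show that the columns with $u_1=1$ and $L_1=0$ are exactly the columns $A(y)$, the special column and the padding columns. The same holds for $u_2=1$ and $L_2=0$, with $B(y)$ in place of $A(y)$. We obtain the following table.

| Column | $\sigma_1+\sigma_2$ | $\sigma_3+\sigma_4$ |
|---|---|---|
| special or padding | $2$ | $2$ |
| $A(y)$ | $2$ | $-2$ |
| $B(y)$ | $-2$ | $2$ |
| any other column with $u_1=u_2=1$ | $0$ | $0$ |

Every column outside the table has $\sigma_1+\sigma_2+\sigma_3+\sigma_4<0$.

*A solution of (8) gives equal sums.* Let $Z$ satisfy (8). Put $A=\{y:A(y)\in Z\}$ and $B=\{y:B(y)\in Z\}$.

Fix a tight class $k$ and add its inequalities for $p=1,\ldots,4$. The total is at least $4$. Padding columns do not contain $k$, so the only possible positive contribution is $4$, from the special column. Therefore the special column lies in $Z$, every column of $Z$ containing $k$ occurs in the table, and all four inequalities are equalities.

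Adding the equalities for $p=1,2$, we see that $k$ lies in equally many selected columns $A(y)$ and $B(y)$. Taking $k=y_1,\ldots,y_r$ gives $\sum_Ay=\sum_By$, and in particular $|A|=|B|$.

Finally, use (8) with $p=5$ and $k=y_1$. Some column of $Z$ contains $y_1$ but not both $u_1$ and $u_2$. It occurs in the table, so it is a column $A(y)$ or $B(y)$. Hence $A$ and $B$ are nonempty.

*Equal sums give an admissible solution of (8).* Let nonempty $A\subseteq V_1$ and $B\subseteq V_2$ have equal sums. Then $|A|=|B|$, because $y_1=1$ on both sets. Let $Z$ consist of

- the columns $A(y)$, $y\in A$, and $B(y)$, $y\in B$;
- the special column and all padding columns;
- the pair $\{u_1,u_2,z_d,k\}$, $\{u_1,u_2,u_3,k\}$ for each tight class $k\ne y_1$;
- the singleton $\{k\}$ for each loose class $k$.

The singletons separate every loose class from all other classes. The pairs separate the tight classes from one another, and the special column separates them from $l$. So $Z$ is admissible.

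On the two columns of a pair, the last form in (7) equals $1$ and $-1$. Their signs $(\sigma_1,\ldots,\sigma_5)$ are therefore $(+,-,+,-,+)$ and $(-,+,-,+,+)$.

Let $k$ be tight. It lies in equally many selected columns $A(y)$ and $B(y)$; call this number $\nu$. For $p\le4$ these columns cancel, and so does the pair, if there is one. Only the special column remains, and the sum in (8) equals $1$. For $p=5$ the sum is $2\nu+1$ if $k\ne y_1$, and $2|A|-1$ if $k=y_1$. Both are at least $1$.

Let $k$ be loose. It lies in at least $2^{d-1}=2^{r+3}$ padding columns, and these satisfy all five conditions. It lies in at most $2^{r+1}+4r+2<2^{r+3}$ other columns of $Z$. Thus (8) holds.

*The training set.* Write $\beta=\mathbf 1-2\xi$, so that $\beta_l=1$ and $2\xi_k=\beta_l-\beta_k$. There are integer vectors $x^1,\ldots,x^5$ of length $l$, computable in polynomial time, such that

$$\langle\beta,x^p\rangle=2G_p(\xi)+1\qquad\text{for all }\xi\in\Xi.$$

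This number is odd, and its sign is $\sigma_p(\xi)$. Put

$$\Lambda=\sum_{p=1}^5\|x^p\|_1,\qquad\delta=\frac1{16\,l^2\Lambda^2}.$$

Each class $i$ receives the unit vector $e_i$. Class $l$ receives in addition the *small* objects $j\delta x^p$, where $1\le j\le l$ and $1\le p\le5$. Thus $m=6l$.

Fix $\xi\in\Xi$, and write the minimizer of (3) as $\omega=\beta/2+\Delta$. Without the small objects, the function (3) is

$$F_0(\omega)=\sum_i\big(\omega_i^2+\lambda(\beta_i\omega_i)\big).$$

For both losses its minimum is at $\beta/2$. Strong convexity gives $F_0(\beta/2+\Delta)\ge F_0(\beta/2)+\|\Delta\|^2$.

The $\ell_1$-norms of the small objects sum to at most $l^2\delta\Lambda=1/(16\Lambda)$, and $|\lambda'|\le4$ on $(-1,1)$. So the remaining part of (3) is a convex function whose gradient at $\beta/2$ has norm at most $1/(4\Lambda)$. Comparing the values of (3) at $\omega$ and at $\beta/2$, we get

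$$0\ge\|\Delta\|^2-\frac{\|\Delta\|}{4\Lambda},\qquad\text{hence}\qquad\|\Delta\|\le\frac1{4\Lambda}.$$

For $x\in\{e_1,\ldots,e_l,x^1,\ldots,x^5\}$ we now have $|\langle\Delta,x\rangle|\le1/4$ and $|\langle\beta/2,x\rangle|\ge1/2$. So $\langle\omega,x\rangle$ has the sign of $\langle\beta,x\rangle$. This means that

$$\sigma(e_i,\xi)=1,\qquad\sigma(j\delta x^p,\xi)=\sigma_p(\xi).$$

By (2), every admissible $Z$ classifies the unit vectors correctly. For any $Z$, the object $j\delta x^p$ is classified correctly exactly when the inequalities (8) with index $p$ hold.

If the Equal Sums instance is positive, then (8) has an admissible solution, and case (a) occurs. If it is negative, then every $Z$ violates (8) for some $p$. Such a $Z$ misclassifies at least $l=m/6$ objects, and case (b) occurs. Taking $T=m$ completes the reduction to ECS. ∎

In particular, for these learners ECS lies at no level of the polynomial hierarchy unless that hierarchy collapses. We do not claim that the constant $5/6$ is best possible.

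The construction also shows, without any complexity assumption, that no short list of candidate columns can replace the exhaustive code.

**Corollary.** *For each of the two learners there are a constant $\kappa>0$ and training sets with arbitrarily many classes $l$, of size polynomial in $l$, with the following property. Zero training error is attainable, but every $Z\subseteq\Xi$ with fewer than $2^{l^\kappa}$ columns misclassifies at least one sixth of the objects.*

**Proof.** Apply both reductions to an identically true formula with $n'=1$. Then $l$ is at least $n$ and at most polynomial in $n$, and zero error is attainable. A set $Z$ making fewer than $m/6$ errors satisfies (8). Its columns $A(y)$ then correspond to a nonempty solution of (6), which has more than $2^{n-1}$ items. ∎
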